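# The Public Sample Complexity of Correlating DP-SGD Noise with Model Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating privacy noise across iterations improves the accuracy of differentially private training. NoiseCurve (Gu et al., 2025) chooses the correlation by minimizing an objective built from Hessian eigenvalues, which it estimates by averaging over unlabeled public examples. We ask how many examples are needed to minimize the population objective within a fixed factor. We assume positive semi-definite per-example Hessians whose trace is at most $R$, and of order $R$ on average. Let $\eta$ be a learning rate at most the inverse of the top eigenvalue, let $b$ be the band size, and let $\beta=\eta Rb$ be large. The worst-case answer is $\beta^{1-\Theta(1/d)}/d$, where $d=\min\{\sqrt b,\log\beta\}$, for any number of iterations. Methods that see only the averaged Hessian need $\Theta(\beta)$ examples, however they process it. This holds for every $b\ge2$ if the factor is close enough to 1, and for every factor if $b$ is large enough. Both lower bounds already hold for logistic regression.

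## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by adding Gaussian noise to clipped gradients. Matrix factorization methods (DP-MF) correlate this noise through a mixing matrix, so that much of it cancels. DP-BandMF (Choquette-Choo et al., 2023) limits the matrix to $b$ bands, which permits privacy amplification.

Gu et al. (2025) observed that the best mixing matrix depends on the curvature of the loss. Their method, NoiseCurve, forms the Hessian of a randomly labeled public dataset and optimizes the matrix for its eigenvalues. For large models it computes the top eigenvalues with the Lanczos method and fits a curve to the rest. They list the need for public data as their first limitation, but do not bound how much is needed.

We show how far this requirement can be reduced, and that the reduction cannot come from a better eigenvalue routine or curve fit. The necessary information is lost when the per-example Hessians are averaged.

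Our results concern the NoiseCurve objective, a fixed approximation factor $K>1$, and positive semi-definite per-example Hessians of bounded trace (Definition 3.1). They hold for large $\beta=\eta Rb$. If $\eta$ is the inverse of the top eigenvalue, then $\beta$ is about $b$ times the effective rank of the Hessian. Our contributions are:

1. **We give an algorithm that needs sublinearly many examples.** It uses $\beta^{1-\Omega(1/\sqrt b)}/\sqrt b$ examples, up to a constant, when $b\le\log^2\beta$, and $O(\beta/\log\beta)$ otherwise. Neither the number of iterations nor the number of parameters enters (Theorem 4.4).

2. **We show that no method does better,** apart from the constant factor and the constant in the exponent. This holds however large the fixed factor $K$ is (Theorem 5.1).

3. **We show that the averaged Hessian requires $\Theta(\beta)$ examples,** provided that $b\ge2$ and $K$ is close to 1, or that $b$ is large in terms of $K$ (Theorem 5.2). For a fixed band, this is polynomially more than our algorithm uses.

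## 2 Related Work

**Correlated Noise.** Denisov et al. (2022) optimized the mixing matrix for prefix sums. Koloskova et al. (2023) and Choquette-Choo et al. (2024) studied how correlated noise interacts with the training dynamics. The objective of Gu et al. (2025) uses the whole spectrum, and Gupta and Viswanadha (2026) study a momentum-aware evaluation of correlated noise. Zhang and Wang (2026) compare public and data-free curvature for the different task of preconditioning. We know of no earlier sample bound, upper or lower, for choosing the mixing matrix.

**Estimating Spectra.** The closest statistical work is by Kong and Valiant (2017). They estimate covariance eigenvalues from sublinearly many samples when the data are linear images of vectors with i.i.d. coordinates. Our statistic is a generating function for their increasing-cycle estimators, and our variance bound does not need that structure. For discrete distributions, fitting a histogram to collision counts goes back to Efron and Thisted (1976). Valiant and Valiant (2011) and Han et al. (2018) proved that such fits save a logarithmic factor. Bounds on Bernstein coefficients play a role like ours in Vinayak et al. (2019).

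**Lower Bounds.** Theorem 5.1 uses moment matching in the manner of Raskhodnikova et al. (2009) and Wu and Yang (2016). Hardness of estimation is not enough here, because one matrix might suit all the spectra that are confused. We exclude this with the triangular truncation argument of Kwapień and Pełczyński (1970). Theorem 5.2 builds on the formal identity between Hermite distributions and Poisson–normal mixtures (Kemp and Kemp, 1966). We turn it into a family of valid mixtures by stopping a Brownian motion.

## 3 Motivation

Fix integers $1\le b\le T$, where $T$ is the number of iterations. A mixing matrix $\mathbf C$ is described by $X=\mathbf C^\top\mathbf C$, and the feasible set is
$$\mathcal X=\{X\in\mathbb R^{T\times T}: X\succ0,\ X_{ii}=1,\ X_{ij}=0\text{ if }|i-j|\ge b\}.$$
We number the iterations backwards from the last one, which leaves $\mathcal X$ unchanged. For $\lambda\in[0,1]$, put
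$$v(\lambda)=\big((1-\lambda)^j\big)_{j=0}^{T-1},\qquad g_X(\lambda)=v(\lambda)^\top X^{-1}v(\lambda).$$
For a Hessian $H$ with eigenvalues $\mu_i$, the NoiseCurve objective and its optimal value are
$$F_H(X)=\sum_i\mu_i\,g_X(\eta\mu_i),\qquad \mathrm{OPT}=\inf_{X\in\mathcal X}F_H(X).$$
On a quadratic loss with Hessian $H$, noise of scale $\sigma$ raises the expected final loss by exactly $\frac12\eta^2\sigma^2F_H(X)$ (Gu et al., 2025, Theorem 4.1).

We treat the weights at which the Hessian is evaluated as fixed. Each public example then contributes an independent matrix.

**Definition 3.1.** A random positive semi-definite matrix $A$, of any dimension, is *admissible* if $\operatorname{Tr}A\le R$ almost surely and $H=\mathbb EA$ satisfies $\operatorname{Tr}H\ge R/10$ and $\eta\|H\|\le1$.

A *rule* knows $T,b,\eta,R$, receives independent copies $A_1,\dots,A_n$, and outputs a possibly random $X\in\mathcal X$. It is *$K$-accurate* if, for every admissible $A$, it achieves $F_H(X)\le K\cdot\mathrm{OPT}$ with probability at least $2/3$.

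Let $n_K$ be the least $n\ge1$ for which a $K$-accurate rule exists. Define $n_K^{\rm avg}$ in the same way for rules that see only $\bar A=\frac1n\sum_iA_i$.

Positive semi-definiteness holds for convex losses and for Gauss–Newton matrices. For logistic regression with random labels, Gu et al. obtain $A=xx^\top/4$, where $x$ is the feature vector. Lanczos iteration, stochastic Lanczos quadrature and curve fitting all depend only on $\bar A$, so $n_K^{\rm avg}$ governs their procedure.

**Example 3.2.** Suppose each nonzero example is $\frac12e_ie_i^\top$ or $e_ie_i^\top$ for some coordinate $i$. An entry $1/n$ of $\bar A$ has two explanations. Two light examples may have collided, which is evidence of a large population eigenvalue. Or one heavy example may have appeared, which is no such evidence. The individual examples distinguish these cases, but their average does not.

Replacing $(A,\eta)$ by $(A/R,\eta R)$ only rescales the objective. From now on we therefore set
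$$R=1,\qquad \beta=\eta b,\qquad d=\min\{\sqrt b,\log\beta\},\qquad \bar u=\min\{1,1/\eta\}.$$
All eigenvalues of $H$ lie in $[0,\bar u]$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences and depend only on their subscripts.

## 4 Choosing the Mixing Matrix from Few Examples

We first restrict the search to matrices whose objective varies smoothly with the spectrum. We then estimate the spectrum to the resolution that this smoothness requires. All proofs are in Appendix A.

### 4.1 Restricting the Search

Let $v_b$ be the first $b$ entries of $v$, and write $\|x\|_{X^{-1}}^2=x^\top X^{-1}x$.

**Lemma 4.1.** There is an explicit $b\times b$ matrix $Z\succ0$ with unit diagonal such that the derivatives of $v_b$ satisfy
$$\|v_b^{(j)}(\lambda)\|_{Z^{-1}}\le Cb^j(1+b\lambda)^{1/20-j}\qquad(0\le\lambda\le1,\ j=0,1,2).$$

For a $b\times b$ matrix $P$, let $P^\oplus$ be block diagonal with copies of $P$, the last one truncated to fit. Fix an integer $L\ge2$ and call the first $\min\{T,Lb\}$ indices the *head*. Let $\mathcal X_L\subset\mathcal X$ consist of the matrices $X'\oplus Z_L^\oplus$, where
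$$X'=\left(1-\tfrac1L\right)X''+\tfrac1LZ^\oplus,\qquad Z_L=\left(1-\tfrac1L\right)\mathbf 1\mathbf 1^\top+\tfrac1LZ.$$
Here $X''$ is any positive semi-definite, $b$-banded matrix on the head with unit diagonal. The set $\mathcal X_L$ is compact and convex, and only the head varies. Define $g_{X'}$ using the head of $v$, and let $\psi_{X'}(u)=\frac{d}{du}[u\,g_{X'}(\eta u)]$.

**Lemma 4.2.** For every $X\in\mathcal X$ there is $\tilde X\in\mathcal X_L$ with $g_{\tilde X}\le(1+C/L)g_X$ on $[0,1]$. Moreover, every head $X'$ as above satisfies, on $[0,\bar u]$,
$$|\psi_{X'}(u)|\le C_L(1+\beta u)^{1/10},\qquad|\psi_{X'}'(u)|\le C_L\,\beta(1+\beta u)^{-9/10}.\tag{1}$$

Let $N(u)=\#\{i:\mu_i>u\}$. The head contributes $\int\psi_{X'}N$ to the objective, and the bounds (1) do not involve $T$.

### 4.2 A Per-Example Statistic

We combine the examples in a product instead of a sum. Define $q_0,\dots,q_{n-1}$ by
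$$q(w)=\sum_{k=0}^{n-1}q_kw^k=\frac{1}{n(1-w)}\operatorname{Tr}\Big(I-\prod_{i=1}^n\big(I-(1-w)A_i\big)\Big).$$
Let $B_k(u)=\binom{n-1}ku^k(1-u)^{n-1-k}$, and let $BN$ be the vector with entries $\int_0^1B_kN$.

**Lemma 4.3.** The vector $q=(q_k)$ satisfies $\mathbb Eq=BN$ and $\mathbb E\|q-BN\|_2^2\le1/n$.

### 4.3 Use within DP-BandMF

> **Algorithm 1.** Input: $A_1,\dots,A_n$ and $L$.
>
> 1. Compute $q$ and the eigenvalue counting function $\bar N$ of $\bar A$.
> 2. Split $[0,\bar u]$ into $n^2$ equal cells. Among non-increasing functions $\tilde N\ge0$ that are constant on each cell, vanish beyond $\bar u$, and have $\int\tilde N\le1$, minimize
> $$J(\tilde N)=\sqrt n\,\|q-B\tilde N\|_2+n^{1/4}\int_{n^{-1/2}}^1|\tilde N-\bar N|.$$
> 3. Output the member of $\mathcal X_L$ that minimizes $\int\psi_{X'}\tilde N$.

The function $\tilde N$ describes a spectrum with non-negative, possibly fractional, multiplicities. Hence both minimizations are convex. The output is feasible and depends only on public data, so the privacy guarantee of DP-BandMF is unchanged.

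**Theorem 4.4 (Upper Bound).** For every $K>1$ there are $L$ and $\beta_K$ such that, for all $1\le b\le T$ and $\beta\ge\beta_K$, Algorithm 1 is $K$-accurate with a sample size
$$n\le C_K\,\beta^{1-c_K/d}/d.$$

## 5 Limits on Saving Public Data

### 5.1 Arbitrary Rules

**Theorem 5.1 (Lower Bound).** For every $K>1$ there is $\beta_K$ such that, for all $1\le b\le T$ and $\beta\ge\beta_K$,
$$n_K\ge c_K\,\beta^{1-C_K/d}/d.$$

The bound is informative once $d$ exceeds a constant depending on $K$. With Theorem 4.4, it gives $n_K=\Theta_K(\beta/\log\beta)$ whenever $b\ge\log^2\beta$.

The term $\sqrt b$ comes from polynomial approximation. The right matrix depends on values $\eta\mu_i$ of order $1/b$, and a polynomial on $[0,1]$ needs degree about $\sqrt b$ to resolve them. Moments of that degree are visible only through collisions among about $\sqrt b$ examples.

### 5.2 Rules That See the Averaged Hessian

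**Theorem 5.2 (Averaged Hessian).** There is an absolute constant $K_0>1$ with the following property. For every $K>1$ there are $b_K,\beta_K$ such that, for all $1\le b\le T$ and $\beta\ge\beta_K$,
$$n_K^{\rm avg}\le C_K\beta.$$
If in addition (a) $b\ge b_K$, or (b) $b\ge2$ and $K\le K_0$, then
$$n_K^{\rm avg}\ge c_K\beta.$$

The proof makes the ambiguity of Example 3.2 exact. It constructs very different spectra for which $\bar A$ has the same distribution under Poisson sampling.

The hard instances for both theorems have $\lfloor\beta/8\rfloor$ parameters. They are logistic regression problems with feature vectors $0$, $\sqrt2e_i$ and $2e_i$.

## 6 Discussion and Limitations

For every fixed $b\ge2$ and $1<K\le K_0$, methods based on the averaged Hessian need a number of examples linear in $\eta R$. Algorithm 1 needs a strictly smaller power of $\eta R$, and Theorem 5.1 shows that the best power tends to 1 as the band grows. The results have three limitations.

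1. They concern the NoiseCurve objective, not test accuracy. They do not cover indefinite Hessians, distribution shift, or information gained by pre-training on the same examples.
2. The constants in the two exponents do not match. The thresholds $b_K$ and $\beta_K$ in our proofs are large, and $K_0$ is close to 1. We ran no experiments and claim no gain at the sample sizes used by Gu et al.
3. The lower bounds are worst-case. Extra structure, such as the independent coordinates assumed by Kong and Valiant, may make the averaged Hessian more informative.

## A Proofs

For $X\succ0$, we have $\|x\|^2_{X^{-1}}\le s$ if and only if $xx^\top\preceq sX$. Hence deleting coordinates of $x$, with the matching rows and columns of $X$, cannot increase this norm. By Cauchy–Schwarz, for $P,P'\succeq0$,
$$xx^\top\preceq sP,\quad x'x'^\top\preceq s'P'\quad\Longrightarrow\quad(x+x')(x+x')^\top\preceq(s+s')(P+P').\tag{2}$$
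Every $X\in\mathcal X$ restricts to the identity on the multiples of $b$. Therefore
$$g_X(\lambda)\ge g_*(\lambda):=\sum_{k:\,0\le kb<T}(1-\lambda)^{2kb},\qquad 1\le g_*(\lambda)\le1+\frac1{2b\lambda}.\tag{3}$$
In particular, $\mathrm{OPT}\ge\operatorname{Tr}H\ge1/10$.

### A.1 Proof of Lemma 4.1

Let $\Omega=\{\zeta\in\mathbb C:|1-\zeta|\le1+1/b\}$ and $\omega(\zeta)=b^2(1+b|\zeta|)^{-21/10}$. On $\Omega$, the entries of $v_b(\zeta)$ have modulus at most $e$. The area integral of $\omega$ over $\mathbb C$ is an absolute constant. So, for a small absolute $c$, the positive semi-definite matrix
$$c\int_\Omega\operatorname{Re}\big(v_b(\zeta)v_b(\zeta)^*\big)\,\omega(\zeta)$$
has diagonal entries at most $1/2$. Raise them to 1 to obtain $Z$.

Let $\rho=\lambda+1/b$. The disc with center $\lambda$ and radius $\rho$ lies in $\Omega$, and on it $\omega\ge c\rho^{-2}(b\rho)^{-1/10}$. For real $x$, the polynomial $f=x^\top v_b$ satisfies Cauchy's estimate
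$$|f^{(j)}(\lambda)|^2\le C\rho^{-2j-2}\int_{|\zeta-\lambda|\le\rho}|f|^2\le C\rho^{-2j}(b\rho)^{1/10}\,x^\top Zx.$$
Since $b\rho=1+b\lambda$, this is the claim. ∎

Block $k$ of $v$ is $(1-\lambda)^{kb}v_b$, possibly truncated. The lemma therefore also gives
$$g_{Z^\oplus}(\lambda)\le C(1+b\lambda)^{1/10}g_*(\lambda).\tag{4}$$

### A.2 Proof of Lemma 4.2

Integrating Lemma 4.1 gives $\|v_b(\lambda)-\mathbf 1\|_{Z^{-1}}\le Cb\lambda$. By (2),
$$\|v_b(\lambda)\|^2_{Z_L^{-1}}\le\frac L{L-1}+CL(b\lambda)^2.$$
Let $t_*$ be the sum of the terms of $g_*$ with $k\ge L$. Then $t_*\le e^{-2Lb\lambda}g_*$. For any member of $\mathcal X_L$, the blocks outside the head thus contribute at most
$$t_*\Big(\frac L{L-1}+CL(b\lambda)^2\Big)\le t_*+\frac CL\,g_*.\tag{5}$$

Given $X\in\mathcal X$, take $X''$ to be its head, so that $g_{X'}\le\frac L{L-1}g_{X''}$. On the head together with the indices $kb$ for $k>L$, the matrix $X$ restricts to $X''\oplus I$. The term $k=L$ of $g_*$, if present, is at most $g_*/L$. Hence $g_X\ge g_{X''}+t_*-g_*/L$. With (3) and (5), this proves the first claim.

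For integers $0\le t\le Lb$ and $j\le2$, the $j$th derivative of $(1-\lambda)^t$ has modulus at most $2\min\{Lb,1/\lambda\}^j\le C_Lb^j(1+b\lambda)^{-j}$. Apply the product rule to each of the at most $L$ blocks of the head, and use $X'\succeq Z^\oplus/L$. This gives
$$\|v^{(j)}\|_{X'^{-1}}\le C_Lb^j(1+b\lambda)^{1/20-j},\qquad\text{hence}\qquad|g_{X'}^{(j)}|\le C_Lb^j(1+b\lambda)^{1/10-j}.$$
At $\lambda=\eta u$ we have $\psi_{X'}=g_{X'}+\lambda g_{X'}'$ and $\psi_{X'}'=\eta(2g_{X'}'+\lambda g_{X'}'')$, so (1) follows. ∎

### A.3 Proof of Lemma 4.3

By independence, the product has mean $(I-(1-w)H)^n$. Thus
$$\mathbb Eq(w)=\sum_i\int_0^{\mu_i}(1-u+uw)^{n-1}du=\sum_kw^k\int_0^1B_kN.$$
Let $|w|=1$. Each factor is normal, with eigenvalues $1-a+aw$ for $a\in[0,1]$, so it has operator norm at most 1. Deleting the $i$th factor changes $q(w)$ by $\pm\operatorname{Tr}(PA_iP')/n$, where $P$ and $P'$ are products of other factors. This change has modulus at most $\operatorname{Tr}A_i/n\le1/n$. The Efron–Stein inequality, applied to the real and imaginary parts, gives $\mathbb E|q(w)-\mathbb Eq(w)|^2\le1/n$. Average over the unit circle and apply Parseval's identity. ∎

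### A.4 Proof of Theorem 4.4

Let $\Delta=\tilde N-N$, so that $\|\Delta\|_1\le2$. It suffices to show that, with probability at least $2/3$,
$$\sup_{X'}\Big|\int\psi_{X'}\Delta\Big|\le1/L.\tag{6}$$
Lemma 4.2 then bounds the objective of the output by $(1+C/L)\mathrm{OPT}+2/L$. Since $\mathrm{OPT}\ge1/10$, this is at most $K\cdot\mathrm{OPT}$ for a large $L=L(K)$.

**Step 1: accuracy of the fit.** Put $\gamma=n^{-1/2}$, and sort the eigenvalues of $H$ and $\bar A$ in decreasing order. At most $1/\gamma$ positions have an eigenvalue above $\gamma$ in either list. The Cauchy–Schwarz and Hoffman–Wielandt inequalities give
$$\int_\gamma^1|N-\bar N|\le\gamma^{-1/2}\|\bar A-H\|_F.$$
Since $\mathbb E\|\bar A-H\|_F^2\le1/n$, Lemma 4.3 gives $\mathbb EJ(N)\le2$.

The cellwise average $N^\circ$ of $N$ is feasible for the fit. As $\sum_k|B_k'|\le2n$, we have $\|B(N-N^\circ)\|_1\le2/n$. By monotonicity, $\int_\gamma^1|N-N^\circ|\le n^{-2}N(\gamma/2)\le2n^{-3/2}$ for $n\ge2$. Thus $J(\tilde N)\le J(N^\circ)\le J(N)+C$. By the triangle and Markov inequalities, with probability at least $2/3$,
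$$\|B\Delta\|_2\le Cn^{-1/2},\qquad\int_\gamma^1|\Delta|\le Cn^{-1/4}.\tag{7}$$

Assume (7). Fix $\psi=\psi_{X'}$ and extend it by its last value beyond $\bar u$. By (1), $|\psi|\le C_L\beta^{1/10}$, and $\psi$ is $C_L\sqrt\beta$-Lipschitz as a function of $\sqrt u$.

**Step 2: two tools from approximation theory.** The Jackson kernel of degree $m$ is an even probability density on $[-\pi/2,\pi/2]$. It is a trigonometric polynomial in $2\theta$ of degree at most $m$, and a variable $\xi$ with this density has $\mathbb E|\xi|\le C/m$ (DeVore and Lorentz, 1993). Define
$$(S\varphi)(\sin^2\theta)=\mathbb E\,\varphi(\sin^2(\theta+\xi)).$$
Then $S\varphi$ is a polynomial of degree at most $m$, and the averaging moves $\sqrt u$ by at most $|\xi|$.

Next, every polynomial $P$ of degree at most $m<n$ can be written as $\sum_kh_kB_k$ with
$$\|h\|_2^2\le n\,e^{m(m+1)/(n-m)}\int_0^1P^2.\tag{8}$$
To see this, use the self-adjoint operator $UP=n\sum_kB_k\int B_kP$ (Derriennic, 1981). We have $n\int B_ku^j=\prod_{i=1}^j\frac{k+i}{n+i}$. By the binomial moment formulas, $U$ maps $u^j$ to a polynomial of degree $j$ with leading coefficient $\prod_{i=1}^j\frac{n-i}{n+i}$. So $U$ preserves the polynomials of degree at most $m$, and its eigenvalues there are at least $e^{-m(m+1)/(n-m)}$. The choice $h_k=n\int B_kU^{-1}P$ has $\|h\|_2^2=n\langle P,U^{-1}P\rangle$, which proves (8).

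**Step 3: a bound for every band.** Take $m=\lfloor\frac14\sqrt{n\log n}\rfloor$, so that the exponential in (8) is at most $Cn^{1/16}$. Let $|\varphi|\le1$ and split it as $\varphi_0+\varphi_1$, where $\varphi_0=\varphi\mathbf 1_{[0,4\gamma]}$. Then
$$\int_0^1(S\varphi_0)^2\le16\gamma+\int_{16\gamma}^1\Pr\big(|\xi|\ge\sqrt u/2\big)\,du\le16\gamma+C/m\le Cn^{-1/2}.$$
By (7) and (8), $|\int(S\varphi_0)\Delta|\le Cn^{1/32-1/4}\le Cn^{-1/5}$.

On $[0,\gamma]$ we have $|S\varphi_1|\le\Pr(|\xi|\ge\sqrt\gamma)\le Cn^{-1/4}$. On $[\gamma,1]$ we use $|S\varphi_1|\le1$ and (7). Hence $|\int(S\varphi_1)\Delta|\le Cn^{-1/4}$.

Apply these bounds to a rescaling of $\psi$, and note that $\|S\psi-\psi\|_\infty\le C_L\sqrt\beta/m$. We obtain
$$\Big|\int\psi\Delta\Big|\le C_L\Big(\sqrt{\frac\beta{n\log n}}+\beta^{1/10}n^{-1/5}\Big).$$
For large $\beta$, this gives (6) with $n=\lceil C_K\beta/\log\beta\rceil$.

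**Step 4: narrow bands.** Let $D=\lceil a\sqrt b\rceil$, where $a=a(L)\ge1$ is large. If $D>(\log\beta)/50$, then $d\ge c_K\log\beta$ and Step 3 already proves the theorem. Otherwise $d=\sqrt b$ and $\bar u=b/\beta$. Take
$$n=\big\lfloor(D/\bar u)\,\beta^{-1/(8D)}\big\rfloor.$$
For large $\beta$ we have $\beta^{3/4}\le n\le C_K\beta^{1-c_K/d}/d$ and $n\bar u\le D$.

Jackson smoothing, rescaled to $[0,\bar u]$, gives a polynomial $P=\sum_{j\le D}\alpha_j(u/\bar u)^j$. On that interval, $|P-\psi|\le C_L\sqrt b/D$ and $|P|\le C_L\sqrt b$. Expand $P$ in shifted Chebyshev polynomials. Each coefficient is at most $2\sup|P|$, and the $j$th polynomial has absolute coefficient sum at most $6^j$. Hence $\sum_j|\alpha_j|\le15^DC_L\sqrt b$.

With $(k)_j$ denoting the falling factorial, put
$$h_k=\sum_j\alpha_j\bar u^{-j}\frac{(k)_j}{(n-1)_j}\quad(k\le10D),\qquad h_k=0\quad(k>10D).$$
Without the truncation, $\sum_kh_kB_k$ would equal $P$. For $u\le\bar u$,
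$$\sum_{k>10D}\frac{(k)_j}{(n-1)_j}B_k(u)=u^j\Pr\big(\mathrm{Bin}(n-1-j,u)>10D-j\big)\le u^j(e/9)^{9D}.$$
Since $15(e/9)^9<1/e$, we get $|\sum_kh_kB_k-\psi|\le C_L\sqrt b/D\le C_L/a$ on $[0,\bar u]$.

Also $(k)_j/(n-1)_j\le(k/(n-1))^j$ and $10D/((n-1)\bar u)\le20\beta^{1/(8D)}$. So
$$|h_k|\le300^D\beta^{1/8}C_L\sqrt b\le\beta^{1/4}C_L\sqrt b.$$
By (7),
$$\Big|\int\psi\Delta\Big|\le\frac{C_L}a+C_L\sqrt{Db}\;\beta^{-1/8}.$$
Here $Db\le\log^3\beta$. Choosing $a$ and then $\beta_K$ large proves (6). ∎

### A.5 A Reduction for Both Lower Bounds

Write $g[y]=g(y/b)$. This is the cost attached to the eigenvalue $y/\beta$.

**Lemma A.1.**

(a) For every $\Gamma\ge1$ there are $M$, numbers $1<y_1<\dots<y_M$, and $b_0\ge y_M$ with the following property. If $b\ge b_0$, every $X\in\mathcal X$ has $g_X[y_l]\le\Gamma$ for at most $M/10$ indices $l$.

(b) Let $M=20$ and $y_l=1+l/20$. There is an absolute $c_*>0$ with the following property. If $b\ge2$, every $X\in\mathcal X$ has $g_X[y_l]\le g_*[y_l]+c_*$ for at most $M/10$ indices $l$.

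In either case, we say that $X$ *serves* $l$ when the stated inequality holds.

*Proof.* (a) Let $M=10\lceil e^{\pi\sqrt\Gamma+3}\rceil$, $y_l=\Lambda^{2l}$ and $t_j=\lfloor b/\Lambda^{2j+1}\rfloor$. As $b\to\infty$, the entry $(1-y_l/b)^{t_j}$ tends to $\exp(-\Lambda^{2(l-j)-1})$. Choose $\Lambda$ and then $b_0$ so that these entries are within $M^{-2}$ of $\mathbf 1[l\le j]$ for all $l,j\le M$.

Suppose $X$ serves $l_1<\dots<l_s$. The vectors $x_i=X^{-1/2}v(y_{l_i}/b)$ have norm at most $\sqrt\Gamma$, and the vectors $z_j=X^{1/2}e_{t_{l_j}}$ have norm 1. Their inner products are within $M^{-2}$ of $\mathbf 1[i\le j]$. By Hilbert's inequality, the matrix $(1/(j-i+\frac12))_{ij}$ has operator norm at most $\pi$. Thus
$$\pi s\sqrt\Gamma\ge\sum_{i,j}\frac{\langle x_i,z_j\rangle}{j-i+\frac12}\ge\sum_{i\le j}\frac1{j-i+1}-2\ge s(\log s-1)-2.$$
So $\log s\le\pi\sqrt\Gamma+3$, as required.

(b) Let $r=1-y/b$, and let $\hat v$ be $v(y/b)$ with the entries outside the multiples of $b$ set to zero. Then $\hat v^\top X\hat v=\hat v^\top v=g_*[y]$, so
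$$\|v-X\hat v\|_{X^{-1}}^2=g_X[y]-g_*[y].$$
Take the coordinate $j=\lfloor b/2\rfloor$, and set $X_{jb}=0$ if $T=b$. Since $X_{jj}=1$,
$$|r^j-X_{j0}-X_{jb}r^b|^2\le g_X[y]-g_*[y].$$
So the points $(r^b,r^j)$ of all served indices are within vertical distance $\sqrt{c_*}$ of one line.

For each $b\ge2$, the twenty points are distinct and lie on the strictly concave curve $x\mapsto x^{j/b}$. Hence no three are collinear. The same is true of their limits $(e^{-y_l},e^{-y_l/2})$ as $b\to\infty$. A small absolute $c_*$ therefore excludes three served indices for every $b\ge2$. ∎

**The hard instances.** For each $l\le M$ we use a random instance with $p=\lfloor\beta/8\rfloor$ coordinates. Every example is $0$, $\frac12e_ie_i^\top$ or $e_ie_i^\top$, and $H=\operatorname{diag}(Y_1,\dots,Y_p)/\beta$. The $Y_i$ are independent copies of a variable $Y$, whose law depends on $l$ and satisfies
$$\begin{gathered}\mathbb EY=1,\qquad0\le Y\le\min\{b,\log^2\beta\},\qquad\mathbb E[Y;\,Y=y_l]\ge\tfrac12,\\ \mathbb E\big[Y(1+Y)^{1/10}g_*[Y];\,Y\ne y_l\big]\le2.\end{gathered}\tag{9}$$

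The counts of the nonzero example types are a sufficient statistic, so we may assume that a rule observes a function of these counts. The *Poisson version* of its observation replaces the counts by Poisson variables that, given the instance, are independent and have the same means. Below, $o(1)$ refers to $\beta\to\infty$ with $K$ fixed, uniformly in $b,T,n$.

**Lemma A.2.** There are absolute constants $C_0\ge1$, $K_0>1$ and $\delta_0\in(0,\frac14]$ for which the following holds. Assume (9) and one of these conditions:

(a) the $y_l$ come from Lemma A.1(a) with $\Gamma=C_0K$, and $b\ge b_0$;

(b) the $y_l$ come from Lemma A.1(b), $b\ge2$, $K\le K_0$, $Y\le2$ and $\mathbb E[Y;Y\ne y_l]\le2\delta_0$.

Suppose that, for every $l$, the Poisson version of the observation, averaged over the instance, is within $o(1)$ in total variation of one common law. Then the rule is not $K$-accurate for large $\beta$.

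*Proof.* With probability $1-o(1)$,
$$\operatorname{Tr}H\in\left[\tfrac1{10},\tfrac3{20}\right],\qquad\sum_{Y_i=y_l}\mu_i\ge\tfrac1{20},\qquad\sum_{Y_i\ne y_l}\mu_i(1+Y_i)^{1/10}g_*[Y_i]\le1.\tag{10}$$
Indeed, each quantity has bounded mean. By (3) and (9), each is a sum of independent non-negative terms of size $o(1)$, so its variance is $o(1)$. In case (b), the same argument lets us add $\sum_{Y_i\ne y_l}\mu_i\le\delta_0$ to this event. Instances satisfying (10) are admissible. We claim that, for them, $F_H(X)\le K\cdot\mathrm{OPT}$ forces $X$ to serve $l$.

Let $G$ be the matrix $v_b(y_l/b)v_b(y_l/b)^\top$ with its diagonal raised to 1.

In case (a), consider $\frac12(G^\oplus+Z^\oplus)\in\mathcal X$. Its cost at $y_l$ is at most $2g_*[y_l]\le3$, and (4) bounds its cost elsewhere. By (10), $\mathrm{OPT}\le C$. Hence $g_X[y_l]\le20F_H(X)\le C_0K$ for an absolute $C_0$.

In case (b), let $F_*=\sum_i\mu_ig_*[Y_i]$, which is at most 2 by (10). Consider the member of $\mathcal X_L$ with $X''=G^\oplus$. By (5), its cost at $y_l$ is at most $(1+C/L)g_*[y_l]$. At any other $y\le2$, its head costs at most $CL^2$ by Lemma 4.1, and the remaining blocks cost at most $(1+C/L)g_*[y]$. With $\delta_0=L^{-3}$, this gives $\mathrm{OPT}\le F_*+C/L$. By (3), for $K\le2$,
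$$\tfrac1{20}\big(g_X[y_l]-g_*[y_l]\big)\le F_H(X)-F_*\le2(K-1)+C/L.$$
Absolute choices of $L$ and $K_0$ make the right side at most $c_*/20$. This proves the claim.

On (10), an example is nonzero with some probability $\rho\le2\operatorname{Tr}H\le0.3$. The total variation distance between $\mathrm{Bin}(n,\rho)$ and $\mathrm{Poi}(n\rho)$ is at most $\rho$ (Barbour and Hall, 1984). Given their total, the counts have the same law in both versions. So the observation is within $0.3$ of its Poisson version.

Extend the rule arbitrarily to impossible observations, and run it on the common law. If it were $K$-accurate, it would serve each $l$ with probability at least $2/3-0.3-o(1)>1/10$. Summing over $l$ contradicts Lemma A.1. ∎

### A.6 Proof of Theorem 5.1

Take the $y_l$ and $b_0$ from Lemma A.2(a). Let $Q\ge y_M$ be a large constant depending on $K$, and let $D=\lfloor d/\sqrt{2Q}\rfloor$. If $D=0$ or $b<b_0$, then $d\le C_K$ and the theorem follows from $n_K\ge1$. So assume $D\ge1$ and $b\ge b_0$.

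**Matching moments.** Parametrize $y=1+QD^2x$ by $x\in[0,1]$, so that $1\le y\le2QD^2\le d^2$. Let $x_l$ correspond to $y_l$. For polynomials $P$ of degree at most $2D$, the Markov brothers' inequality on $[0,1]$ gives
$$|P(0)-P(x_l)|\le8D^2x_l\|P\|_\infty\le(8y_M/Q)\|P\|_\infty.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_l$ on $[0,1]$, of total variation at most $8y_M/Q$, such that $P(0)=P(x_l)+\int P\,d\sigma_l$ for all these $P$.

Define a polynomial of degree $D-1$ by $\Phi(\sin^2\theta)=\big(\frac{\sin D\theta}{D\sin\theta}\big)^2$. It satisfies $\Phi(0)=1$ and $0\le\Phi(x)\le\min\{1,1/(D^2x)\}$. Consider the non-negative measures
$$\Phi\cdot\Big(\delta_{x_l}+\sigma_l+\sum_{j=1}^M|\sigma_j|\Big),\qquad l=1,\dots,M.$$
Each integrates a polynomial $P$ of degree at most $D$ to $P(0)+\sum_j\int P\Phi\,d|\sigma_j|$. So they share their moments up to degree $D$, and their common mass lies in $[1,1+8My_M/Q]$. Normalize them to probability measures $\nu_l$ in the variable $y$.

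The Markov brothers' inequality also gives $\Phi(x_l)\ge1-2y_M/Q$, so $\nu_l(\{y_l\})\ge1/2$ for large $Q$. Moreover, $(1+y)\Phi\le2+Q$ and $g_*[y]\le3/2$. Hence, for large $Q$,
$$\int_{y\ne y_l}(1+y)^{1/10}g_*[y]\,d\nu_l\le\tfrac32(2+Q)^{1/10}\,\frac{8(M+1)y_M}Q\le2.$$
Let $Y$ have law $\nu_l(dy)/y$ on $[1,\infty)$, with the remaining probability at 0. Then (9) holds, and the moments of $Y$ up to degree $D$ do not depend on $l$. An example is $e_ie_i^\top$ with probability $Y_i/\beta$, and is 0 otherwise.

**Comparing the observations.** In the Poisson version, the count of coordinate $i$ has random mean $nY_i/\beta\le\theta:=2QD^2n/\beta$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $D$ do not depend on $l$. For any two values of $l$, the laws of one count therefore differ in total variation by at most
$$\sum_{s>D}\frac{(2\theta)^s}{s!}\le\sum_{s>D}\Big(\frac{2e\theta}D\Big)^s.$$
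If $n\le\beta^{1-2/D}/(8eQD)$, then $2e\theta/D\le\beta^{-2/D}/2$ and this sum is at most $\beta^{-2}$. The $p$ counts are independent, so their joint laws differ by at most $1/\beta$. By Lemma A.2, no rule with this $n$ is $K$-accurate. Since $d/(2\sqrt{2Q})\le D\le d$, the theorem follows. ∎

### A.7 Proof of Theorem 5.2

**Lower bound.** Take the $y_l$ from the matching case of Lemma A.2, with $b_K=b_0$ in case (a). Put $\delta=\delta_0$ and suppose that
$$\kappa:=n/\beta\le\delta^2/(2y_M^3).$$
Let $W$ be a standard Brownian motion started at 1. Let $\tau$ be the smaller of $\tau_0=\delta/(2\kappa)$ and the exit time of $W$ from $(\delta,y_l)$. Define
$$Y=W_\tau,\qquad s=2\kappa Y,\qquad t=2\kappa^2(\tau_0-\tau).$$
Then $0\le t\le\kappa\delta\le s/2$. Draw an independent copy $(Y_i,s_i,t_i)$ for each coordinate. An example is $\frac12e_ie_i^\top$ with probability $(s_i-2t_i)/n$, is $e_ie_i^\top$ with probability $t_i/n$, and is 0 otherwise. The $i$th eigenvalue of $H$ is $s_i/(2n)=Y_i/\beta$, as required.

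We check (9). Optional stopping gives $\mathbb EY=1$, and $\delta\le Y\le y_M\le\min\{b,\log^2\beta\}$ for large $\beta$. The exit time has mean $(1-\delta)(y_l-1)\le y_M$. Hence
$$\Pr(\delta<Y<y_l)\le y_M/\tau_0\le\delta/y_M^2.$$
It follows that $\mathbb E[Y;Y\ne y_l]\le2\delta\le1/2$. By (3), $Yg_*[Y]\le Y+\frac12$. So the last expectation in (9) is at most
$$(\delta+\tfrac12)(1+\delta)^{1/10}+\delta(1+y_M)^2/y_M^2\le2.$$
These bounds also give the extra conditions of Lemma A.2(b).

The matrix $2n\bar A$ is diagonal. Its $i$th entry is the number of light examples on coordinate $i$ plus twice the number of heavy ones. Given $(s,t)$, the Poisson version of this entry has probability generating function
$$\exp\big((s-2t)(w-1)+t(w^2-1)\big)=\exp(sz+tz^2),\qquad z=w-1.$$
For real $z$, the process $\exp(2\kappa zW_r-2\kappa^2z^2r)$ is a martingale in $r$. Since $\tau$ is bounded, optional stopping gives
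$$\mathbb E\exp(sz+tz^2)=e^{2\kappa^2\tau_0z^2}\,\mathbb E\exp\big(2\kappa zW_\tau-2\kappa^2z^2\tau\big)=\exp\big(2\kappa z+\kappa\delta z^2\big).$$
This does not depend on $l$. The coordinates are independent, so the Poisson version of $\bar A$ has exactly the same law for every $l$. By Lemma A.2, no rule that sees only $\bar A$ is $K$-accurate. This applies to every $n\le\delta^2\beta/(2y_M^3)$, which proves the lower bound.

**Upper bound.** Extend $\psi=\psi_{X'}$ by its last value beyond $\bar u$, and let $f(u)=\int_0^u\psi$. The head contributes $\operatorname{Tr}f(H)$ to the objective. Output the member of $\mathcal X_L$ that minimizes $\operatorname{Tr}f(\bar A)$.

Let $(\bar\mu_i,\bar x_i)$ and $(\mu_j,x_j)$ be orthonormal eigenpairs of $\bar A$ and $H$. Then
$$\operatorname{Tr}\big[f(\bar A)-f(H)-\psi(H)(\bar A-H)\big]=\sum_{i,j}\langle\bar x_i,x_j\rangle^2\big[f(\bar\mu_i)-f(\mu_j)-\psi(\mu_j)(\bar\mu_i-\mu_j)\big].$$
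By (1), the right side has modulus at most $C_L\beta\|\bar A-H\|_F^2$.

For the linear term, write $\psi(H)=\psi(0)I+\int_0^1\psi'(u)\mathbf 1[H>u]\,du$. Every fixed orthogonal projection $\Pi$ has $\operatorname{Tr}(\Pi A)\in[0,1]$, so $\mathbb E|\operatorname{Tr}\Pi(\bar A-H)|\le n^{-1/2}$. The bounds (1) are the same for all $X'$, and therefore
$$\mathbb E\sup_{X'}\big|\operatorname{Tr}f(\bar A)-\operatorname{Tr}f(H)\big|\le C_L\Big(\frac\beta n+\frac{\beta^{1/10}}{\sqrt n}\Big).$$
For $n=\lceil C_K\beta\rceil$, the supremum is at most $1/L$ with probability at least $2/3$. The argument following (6) shows that the rule is $K$-accurate. ∎
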